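# Nonlinear Slices Chosen Once from the Data Recover Its Wasserstein Distance to Every Model up to a Polylogarithmic Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributional sliced-Wasserstein distance (DSW) and its relatives search for informative slices for each pair of measures. In generative modeling, this search is repeated whenever the model changes. We show that nonlinear slices can instead be chosen once, from the data alone. Let $1\le p<\infty$, and let $\mu$ be the empirical measure of $n$ points in any Polish metric space. We construct polynomially many real functions $g_k$, depending only on $\mu$ and $p$, such that $(\sum_kW_p^p(g_k\sharp\mu,g_k\sharp\nu))^{1/p}$ lies between $W_p(\mu,\nu)/O_p(\log^6n)$ and $W_p(\mu,\nu)$, simultaneously for all $\nu$ with finite $p$-th moment. The factor does not depend on the dimension, diameter or separation of the data. For $p>1$, we prove that a factor of order $(\log n)^{1/p}$ is unavoidable for some Euclidean data. We also prove that slices chosen without knowing the data can lose a factor of order $n^{(p-1)/p^2}$, already in the plane.

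## 1 Introduction

Sliced optimal transport replaces one difficult transport problem by many problems on the line, each solved by sorting. Its quality depends on the choice of slices. The sliced-Wasserstein distance (SW) draws linear projections uniformly [4], and Max-SW keeps the best one [9]. Nguyen, Ho, Pham and Bui [23] proposed DSW, which optimizes a distribution of directions under a diversity constraint. They ask how to tune this constraint so that every direction that matters for the comparison is captured. In their large-scale experiments, following [8], the slices act on learned features and are therefore nonlinear functions of the data.

Two approaches have been taken to bring sliced distances closer to the Wasserstein distance $W_p$. The first adapts the slices to the pair of measures. For linear slices, only Hölder comparisons with dimension-dependent exponents hold in general [5, 24, 26]. When one measure has $n$ atoms and the optimal plan sends each point to a nearest atom, Niles-Weed and Shkrob [24] obtain a Lipschitz comparison, with a constant that may be of order $n$. Nonlinear slices were introduced in [17]. One optimized 1-Lipschitz slice recovers $W_1$ [10, 21]. Nguyen [22] optimizes over jointly Lipschitz families of slices, which give lower bounds on $W_p$ and are exact for Gaussian pairs when $p=2$. These optimized slices depend on both measures, so training a model remains a min-max problem.

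The second approach fixes the slices in advance, using random trees [6, 15, 19]. By the theorem of Fakcharoenphol, Rao and Talwar [11], it approximates $W_1$ within $O(\log n)$ for all measures on a given set of $n$ points. The argument uses the fact that $W_1(\mu,\nu)$ is a norm of $\nu-\mu$. For $p>1$ this fails, because mass common to both measures can relay a long move as many short ones. Andoni, Naor and Neiman [1] used this effect to prove strong non-embeddability results for $W_p$. It is therefore unclear whether any manageable fixed family of slices can represent $W_2$.

**Our contributions.** In generative modeling, one of the two measures never changes. We show that this is enough to remove the search for slices.

1. For every $n$-point empirical measure $\mu$ and every $1\le p<\infty$, we construct one jointly 1-Lipschitz family of polynomially many nonlinear slices that recovers $W_p(\mu,\nu)$ within $O_p(\log^6n)$ for every $\nu$ with finite $p$-th moment (Theorem 1). For $p=2$, DSW with a frozen feature map and a frozen slicing distribution has the same guarantee (Corollary 1).
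2. For $p>1$, we show that the loss must sometimes be at least of order $(\log n)^{1/p}$ (Theorem 2). We also show that the loss can be polynomial in $n$ if the slices ignore the data, or if they are linear (Theorem 3). Thus the slices must depend on the data, but need not depend on the model.

**Organization.** Section 2 recalls the distances and the tree embedding theorem. Section 3 states the main result and describes the construction. Section 4 contains the lower bounds, and Section 5 concludes. Proofs are in the Appendices.

**Notation.** Throughout, $(X,d)$ is a Polish metric space and $1\le p<\infty$. We write $\mathcal P_p(X)$ for the probability measures with finite $p$-th moment, $g\sharp\mu$ for a push-forward, and $\langle f,\nu-\mu\rangle=\int f\,d(\nu-\mu)$. For vectors, $\langle\cdot,\cdot\rangle$ is the usual inner product. The constants $C_p$, and those hidden by $\lesssim$, depend only on $p$. Logarithms are natural.

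## 2 Background

### 2.1 Wasserstein distance

For $\mu,\nu\in\mathcal P_p(X)$,
$$W_p^p(\mu,\nu)=\min_\pi\int d(x,y)^p\,d\pi(x,y),$$
where $\pi$ ranges over the couplings of $\mu$ and $\nu$. On a finite space, Kantorovich duality provides $\phi$ and $\psi(y)=\min_x[\phi(x)+d(x,y)^p]$ such that $W_p^p(\mu,\nu)=\int\psi\,d\nu-\int\phi\,d\mu$. For a pseudometric $\rho$, we write $\|\nu-\mu\|_\rho$ for the corresponding $W_1$ distance. It equals the supremum of $\langle f,\nu-\mu\rangle$ over functions that are 1-Lipschitz for $\rho$.

### 2.2 Distributional sliced-Wasserstein distance

Let $\mathbb M_C$ be the set of probability measures $\sigma$ on $\mathbb S^{N-1}$ with $\mathbb E_{\theta,\theta'\sim\sigma}|\theta^\top\theta'|\le C$. For measures on $\mathbb R^N$, [23] defines
$$\mathrm{DSW}_p^p(\mu,\nu;C)=\sup_{\sigma\in\mathbb M_C}\mathbb E_{\theta\sim\sigma}W_p^p(\theta\sharp\mu,\theta\sharp\nu),$$
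where $\theta$ acts by $x\mapsto\theta^\top x$. The choice $C=1$ gives Max-SW.

### 2.3 Feasible families of slices

**Definition 1.** For a finite family $G=(g_1,\dots,g_N)$ of real Lipschitz functions on $X$, set
$$d_G(x,y)^p=\sum_k|g_k(x)-g_k(y)|^p,\qquad \mathrm{SW}_G^p(\mu,\nu)=\sum_kW_p^p(g_k\sharp\mu,g_k\sharp\nu).$$
The family is *feasible* if $d_G\le d$.

This is the feasibility condition of [22]. Giving a slice weight $\lambda$ means multiplying it by $\lambda^{1/p}$. By Minkowski's inequality, $\mathrm{SW}_G$ satisfies the triangle inequality. Pushing forward an optimal coupling shows that $\mathrm{SW}_G\le W_p$ when $G$ is feasible. Dirac measures show that feasibility is also necessary for this inequality.

### 2.4 Tree embeddings

We use the following theorem [11], together with [7] for the number of trees and [13] for the removal of auxiliary vertices. For every metric $D$ on at most $n$ points, there is a distribution on $n^{O(1)}$ weighted trees $T$ on the same points such that $D\le D_T$ and $\mathbb ED_T\le O(\log n)D$. We need it in the following form.

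**Lemma 1.** *For every metric $D$ on at most $n$ points, $n\ge3$, there are $n^{O(1)}$ functions $\chi_k=\lambda_k\mathbf 1_{S_k}$ with $\lambda_k>0$, and pairs of points $z_k\ne z_k'$, with the following properties. Writing $\ell_k=D(z_k,z_k')$, for every real function $f$ and all $x,y$,*
$$f=\mathrm{const}+\sum_k\big(f(z_k)-f(z_k')\big)\chi_k,\qquad \sum_k\ell_k|\chi_k(x)-\chi_k(y)|\lesssim(\log n)D(x,y).\tag{1}$$

To obtain this, root each tree and let $k$ range over the edges of all trees. Take $z_k$ to be the child, $z_k'$ the parent, $S_k$ the subtree rooted at $z_k$, and $\lambda_k$ the probability of the tree.

## 3 Data-Dependent Slicing

### 3.1 Equivalence with the Wasserstein distance

**Theorem 1.** *Let $1\le p<\infty$, $n\ge2$ and $\mu=\frac1n\sum_{i=1}^n\delta_{x_i}$, where $x_1,\dots,x_n\in X$ need not be distinct. There is a feasible family $G$ of at most $C_pn^c$ slices, with $c$ an absolute constant, such that*
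$$\frac{W_p(\mu,\nu)}{C_p\log^6n}\le\mathrm{SW}_G(\mu,\nu)\le W_p(\mu,\nu)\qquad\text{for every }\nu\in\mathcal P_p(X).$$

The proof of Theorem 1 is in Appendix A. There is no additive error. The measure $\nu$ may be continuous, may have unbounded support, and may be chosen after seeing $G$. The last point matters in training, where the model is optimized against the slices.

**Corollary 1.** *Let $\mu$ and $G=(g_1,\dots,g_N)$ be as in Theorem 1.*

*(a) If $\hat\nu$ minimizes $\mathrm{SW}_G(\mu,\cdot)$ over a class $\mathcal M\subset\mathcal P_p(X)$, then*
$$W_p(\mu,\hat\nu)\le C_p\log^6n\,\inf_{\nu\in\mathcal M}W_p(\mu,\nu).$$

*(b) If $p=2$, then $G:X\to\mathbb R^N$ is 1-Lipschitz and, for every $\nu\in\mathcal P_2(X)$,*
$$\frac{W_2(\mu,\nu)}{C_2\log^6n}\le\sqrt N\,\mathrm{DSW}_2(G\sharp\mu,G\sharp\nu;1/N)\le W_2(\mu,\nu).$$
*Both bounds remain true when the slicing distribution is fixed to be uniform on the coordinate vectors.*

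The proof is in Appendix A.8.

### 3.2 Construction of the slices

Think of transport from $\mu$ as a flow in which a hop from $x$ to $y$ costs $d(x,y)^p$, and each data point can relay mass at most $1/n$. Without the capacities, this would be a $W_1$ problem for a shortest-path metric, and Lemma 1 would suffice. The difficulty is that different models $\nu$ saturate different data points. We handle it in three steps.

**Prices.** Give each data point a price $V(x)$. For each dyadic exchange rate $\tau$ between prices and transport costs, define a local width $v_\tau$, which is a Lipschitz regularization of $(\tau V)^{1/p}$. Charging each hop for both its length and the local width gives a path metric $D_\tau$. The slices are ramps around smoothed tree cuts of $D_\tau$.

**Splitting the potential.** We split a regularized Kantorovich potential into $O_p(\log n)$ pieces, one for each $\tau$. Each piece is detected by the slices of its level, up to an error of small total price. The potential depends on $\nu$, but it appears only in the analysis. The splitting is modeled on the fundamental lemma of real interpolation [3].

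**Balancing.** Multiplicative updates of the prices [2] spread the error evenly over the data points. A rescaling of the potential then absorbs it. The use of multiplicative weights to pass from distance embeddings to capacity bounds follows Räcke [25].

Every step that produces a slice or a price uses only the pairwise distances of the data. The value of a slice at a new point is an explicit function of that point's distances to the data.

## 4 Lower Bounds

### 4.1 A power of the logarithm is necessary

**Theorem 2.** *Let $1<p<\infty$. For infinitely many $n$, there is a uniform measure $\mu$ on $n$ points of a Euclidean space such that every feasible family $G$ admits $\nu\ne\mu$, supported on these points, with*
$$\mathrm{SW}_G(\mu,\nu)\le C_p(\log n)^{-1/p}\,W_p(\mu,\nu).$$

The proof, in Appendix B.1, combines the expander argument of [20] with the device of subdividing edges from [1].

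### 4.2 Data dependence and nonlinearity are necessary

**Theorem 3.** *Let $1<p<\infty$ and $n\ge2$. There is a collection of at most $2n$ pairs $\mu_s\ne\nu_s$ of $n$-point empirical measures, all supported on one set of at most $2n$ points in $\mathbb R^2$, with the following properties.*

*(a) For every feasible $G$, some $s$ satisfies $\mathrm{SW}_G(\mu_s,\nu_s)\le2\pi\,n^{-(p-1)/p^2}W_p(\mu_s,\nu_s)$.*

*(b) For every $s$, linear Max-SW, and hence linear DSW, satisfies the same upper bound.*

The proof is in Appendix B.2. For $p=2$ the loss is of order $n^{1/4}$. Part (a) marks a difference from $p=1$, where knowing a small set containing both supports already gives logarithmic distortion.

## 5 Conclusion

For an empirical data distribution, one family of nonlinear slices captures its Wasserstein distance to every model up to a polylogarithmic factor. For $p>1$, this is impossible in general with linear or data-independent slices. The result is structural: the number of slices is a polynomial of large degree, and we make no claim about practical performance. Two questions remain. The first is the optimal exponent of $\log n$, which for $p>1$ lies between $1/p$ and $6$. The second is whether a nearly linear number of slices suffices.

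## References

1. A. Andoni, A. Naor, O. Neiman. Snowflake universality of Wasserstein spaces. *Ann. Sci. Éc. Norm. Supér.*, 2018.
2. S. Arora, E. Hazan, S. Kale. The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing*, 2012.
3. J. Bergh, J. Löfström. *Interpolation Spaces*. Springer, 1976.
4. N. Bonneel, J. Rabin, G. Peyré, H. Pfister. Sliced and Radon Wasserstein barycenters of measures. *J. Math. Imaging Vision*, 2015.
5. G. Carlier, A. Figalli, Q. Mérigot, Y. Wang. Sharp comparisons between sliced and standard 1-Wasserstein distances. Preprint, 2025.
6. M. Charikar. Similarity estimation techniques from rounding algorithms. *STOC*, 2002.
7. M. Charikar, C. Chekuri, A. Goel, S. Guha, S. Plotkin. Approximating a finite metric by a small number of tree metrics. *FOCS*, 1998.
8. I. Deshpande, Z. Zhang, A. Schwing. Generative modeling using the sliced Wasserstein distance. *CVPR*, 2018.
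9. I. Deshpande et al. Max-sliced Wasserstein distance and its use for GANs. *CVPR*, 2019.
10. R. Díaz Martín, X. Liu, M. Thorpe, S. Kolouri. Sandwich slice: optimal transport potentials are optimal generalized slicers. arXiv:2609.05700.
11. J. Fakcharoenphol, S. Rao, K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *J. Comput. System Sci.*, 2004.
12. M. Goldman, M. Huesmann, F. Otto. Quantitative linearization results for the Monge–Ampère equation. *Comm. Pure Appl. Math.*, 2021.
13. A. Gupta. Steiner points in tree metrics don't (really) help. *SODA*, 2001.
14. S. Hoory, N. Linial, A. Wigderson. Expander graphs and their applications. *Bull. Amer. Math. Soc.*, 2006.
15. P. Indyk, N. Thaper. Fast image retrieval via embeddings. *Workshop on Statistical and Computational Theories of Vision*, 2003.
16. W. B. Johnson, J. Lindenstrauss, G. Schechtman. Extensions of Lipschitz maps into Banach spaces. *Israel J. Math.*, 1986.
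17. S. Kolouri, K. Nadjahi, U. Şimşekli, R. Badeau, G. Rohde. Generalized sliced Wasserstein distances. *NeurIPS*, 2019.
18. J.-M. Lasry, P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel J. Math.*, 1986.
19. T. Le, M. Yamada, K. Fukumizu, M. Cuturi. Tree-sliced variants of Wasserstein distances. *NeurIPS*, 2019.
20. N. Linial, E. London, Y. Rabinovich. The geometry of graphs and some of its algorithmic applications. *Combinatorica*, 1995.
21. E. Lopes dos Santos, L. V. Mauri, W. Mio, T. Needham. The observable Wasserstein distance. arXiv:2605.09916.
22. K. Nguyen. Optimal sliced Wasserstein via slicing measures. arXiv:2612.38371.
23. K. Nguyen, N. Ho, T. Pham, H. Bui. Distributional sliced-Wasserstein and applications to generative modeling. arXiv:2002.07367; *ICLR*, 2021.
24. J. Niles-Weed, J. Shkrob. Nearly sharp comparison results for sliced and max-sliced Wasserstein distances. arXiv:2608.13374.
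25. H. Räcke. Optimal hierarchical decompositions for congestion minimization in networks. *STOC*, 2008.
26. A. Zighem. Sharp comparisons of Wasserstein distances with their sliced variants. arXiv:2612.02888.

---

# Supplement

Appendix A proves Theorem 1 and Corollary 1. Appendix B proves the lower bounds.

## A Proofs of the Upper Bounds

Repeating every data point the same number of times does not change $\mu$. We may therefore assume that $n\ge n_0(p)$ is large. Put $L=\log n\ge1$.

Until Appendix A.7 we work on $Z=\{1,\dots,n\}$ with a pseudometric $d$. The measure $\mu$ is uniform on $Z$, and $\nu$ is any probability measure on $Z$. For $u:Z\to(0,\infty)$, write
$$B_u(x)=\{y:d(x,y)\le u(x)\},\qquad \operatorname{osc}_uh(x)=\max_{y\in B_u(x)}|h(y)-h(x)|.$$

The main step is the following proposition, which allows a small additive error.

**Proposition 1.** *If $(Z,d)$ has diameter at most $R$, there is a feasible family $G$ of at most $C_pn^{O(1)}$ slices such that, for all $\nu$,*
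$$W_p(\mu,\nu)\le C_pL^5\,\mathrm{SW}_G(\mu,\nu)+R/n^3.$$

We prove it in Appendices A.1–A.5, where we rescale so that $R=n^4$.

### A.1 Regular potentials

Let $\nu_\varepsilon=(1-\varepsilon)\mu+\varepsilon\nu$. Since $W_p(\nu_\varepsilon,\nu)\le(1-\varepsilon)^{1/p}W_p(\mu,\nu)$, the triangle inequality gives
$$W_p(\mu,\nu_\varepsilon)\ge\frac\varepsilon p\,W_p(\mu,\nu).\tag{2}$$
An inequality of this kind is used in [12].

Call a pair of real functions $(\psi,w)$ on $Z$ *regular* if $w\ge1$, $\max\psi-\min\psi\le R^p$, and
$$|\psi(x)-\psi(y)|\le d(x,y)^p+w(x)\qquad\text{for all }x,y.\tag{3}$$

**Lemma 2.** *For every $\nu$ and $K\ge1$, there is a regular pair with*
$$\langle\psi,\nu-\mu\rangle-K\int w\,d\mu\ge p^{-p}(2K+2)^{1-p}W_p^p(\mu,\nu)-K.$$

*Proof.* Let $\varepsilon=1/(K+1)$. Take Kantorovich potentials $\phi$ and $\psi_0(y)=\min_x[\phi(x)+d(x,y)^p]$ for $(\mu,\nu_\varepsilon)$. Then $w_0=\phi-\psi_0\ge0$, and the range of $\psi_0$ has length at most $R^p$. Dividing the duality identity by $\varepsilon$ and using (2) gives
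$$\langle\psi_0,\nu-\mu\rangle-(K+1)\int w_0\,d\mu\ge p^{-p}\varepsilon^{p-1}W_p^p(\mu,\nu).$$

Following [18], put $\psi_1(y)=\max_z[\psi_0(z)-2^{p-1}d(y,z)^p]$. Its values lie between $\min\psi_0$ and $\max\psi_0$. Since $d(x,z)^p\le2^{p-1}(d(x,y)^p+d(y,z)^p)$,
$$\psi_0(x)-2^{p-1}d(x,y)^p\le\psi_1(y)\le\phi(x)+2^{p-1}d(x,y)^p.$$
In particular $\psi_0\le\psi_1\le\phi$. It follows that
$$|\psi_1(x)-\psi_1(y)|\le2^{p-1}d(x,y)^p+w_0(x),\qquad \langle\psi_1,\nu-\mu\rangle\ge\langle\psi_0,\nu-\mu\rangle-\int w_0\,d\mu.$$
Take $\psi=2^{1-p}\psi_1$ and $w=1+2^{1-p}w_0$. ∎

### A.2 Smoothing and level sets

In the next two lemmas, $u:Z\to(0,\infty)$ is $\frac14$-Lipschitz.

**Lemma 3.** *There is a Markov kernel $Q$ on $Z$ such that $Q(y,z)>0$ implies $y\in B_u(z)$. Moreover, the envelope $\bar Q(x,z)=\max_{y\in B_{u/L}(x)}Q(y,z)$ satisfies*
$$\sum_z\bar Q(x,z)\le4e^4,\qquad \bar Q(x,z)>0\ \Rightarrow\ d(x,z)\le3u(x).$$

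*Proof.* Let $\tilde k(y,z)=n^{-d(y,z)/u(z)}$ and $k(y,z)=\tilde k(y,z)\mathbf 1\{d(y,z)\le u(z)\}$. Then $k\le\tilde k\le k+1/n$. Put $s(y)=\sum_zk(y,z)\ge1$ and $Q(y,z)=k(y,z)/s(y)$.

Let $y\in B_{u/L}(x)$, so that $\frac34u(x)\le u(y)\le\frac54u(x)$. If $k(x,z)$ or $k(y,z)$ is positive, then $u(x)\le\frac53u(z)$. Hence $\tilde k(x,z)$ and $\tilde k(y,z)$ are within a factor $e^2$ of each other. For every $z$ we therefore have
$$k(y,z)\le e^2\big(k(x,z)+1/n\big),$$
and the same holds with $x$ and $y$ exchanged. Summing the exchanged inequality gives $s(x)\le2e^2s(y)$. Thus $Q(y,z)\le2e^4(Q(x,z)+1/n)$, which bounds the sum of the envelope.

Finally, $Q(y,z)>0$ implies $d(y,z)\le\frac43u(y)\le\frac53u(x)$, so $d(x,z)\le3u(x)$. ∎

**Lemma 4.** *For each $h:Z\to\mathbb R$, there is a family $G_h$ of at most $2n$ slices such that, for all $\nu,x,y$,*
$$|\langle h,\nu-\mu\rangle|\le\mathrm{SW}_{G_h}^p(\mu,\nu)+\int\operatorname{osc}_uh\,d\mu,\tag{4}$$
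$$d_{G_h}(x,y)^p\lesssim\min\Big(1,\frac{d(x,y)}{u(x)}\Big)^p\big(|h(x)-h(y)|+\operatorname{osc}_uh(x)+\operatorname{osc}_uh(y)\big).\tag{5}$$

*Proof.* Write $h^+=h+\operatorname{osc}_uh$. For $t\in[\min h,\max h)$, define
$$g_t(x)=\min\Big(1,\frac{d(x,\{h>t\})}{u(x)}\Big),$$
with weight $dt$. There are fewer than $n$ distinct such functions.

We have $g_t=0$ on $\{h>t\}$ and $g_t=1$ on $\{h^+\le t\}$. Every coupling of $g_t\sharp\mu$ and $g_t\sharp\nu$ therefore moves mass at least $\nu(h>t)-\mu(h^+>t)$ from $1$ to $0$. Integration gives
$$\int W_p^p(g_t\sharp\mu,g_t\sharp\nu)\,dt\ge\int h\,d\nu-\int h^+d\mu.$$

The function $ug_t$ is 1-Lipschitz, so $|g_t(x)-g_t(y)|\le\min(1,\frac54d(x,y)/u(x))$. This difference vanishes unless $\min(h(x),h(y))\le t<\max(h^+(x),h^+(y))$. Let $G_h$ consist of these slices and the corresponding slices for $-h$. Both claims follow. ∎

### A.3 Prices and the splitting of a potential

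Fix $V:Z\to[1,\infty)$ with $\int V\,d\mu=2$. Let $q\ge0$ be a quantity defined for every regular pair $(\psi,w)$. We say that $q$ has *price at most $s$*, and write $\operatorname{pr}(q)\le s$, if there is a vector $m\in[0,\infty)^Z$, **independent of the pair**, such that
$$q\le\langle m,w\rangle\ \text{ for every regular pair},\qquad\langle m,V\rangle\le s.$$
Price bounds add under nonnegative linear combinations whose coefficients do not depend on the pair. The quantity $w(z)$ has price at most $V(z)$. A constant $b\ge0$ has price at most $2b$, because $w\ge1$ and $\min V\le2$.

Let $\tau$ range over $1,2,4,\dots,\tau_*$, where $\tau_*$ is the first power of two that is at least $R^p$. There are $O_p(L)$ levels. Define
$$v_\tau(x)=\min_z\big[(\tau V(z))^{1/p}+d(x,z)\big],$$
and let $a_\tau(x)$ be a minimizer. The function $v_\tau$ is 1-Lipschitz, and $\tau\le v_\tau^p\le\tau V$.

Let $D_\tau$ be the shortest-path metric of the complete graph on $Z$ with edge lengths $2(d(x,y)+v_\tau(x)+v_\tau(y))^p$. For $x\ne y$,
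$$v_\tau(x)^p+v_\tau(y)^p\le D_\tau(x,y)\lesssim(d(x,y)+v_\tau(x))^p.\tag{6}$$
Consecutive levels satisfy
$$v_\tau\le v_{2\tau}\le2^{1/p}v_\tau,\qquad D_\tau\le D_{2\tau}\le2D_\tau.\tag{7}$$

When $\tau$ is fixed, we omit it from the notation. Put
$$u_0=v/4,\qquad u_1=u_0/L,\qquad u_2=u_1/L.$$
Let $Q^0$ and $Q^1$ be the kernels of Lemma 3 for $u_0$ and $u_1$. Their envelopes are taken over $B_{u_1}(x)$ and $B_{u_2}(x)$, respectively. By Lemma 3 and (6),
$$\sum_z\bar Q^i(x,z)D(x,z)\lesssim v(x)^p,\qquad i=0,1.\tag{8}$$

Applying (3) twice with base point $a(x)$ gives
$$|\psi(x)-\psi(y)|\le2(d(x,y)+v(x))^p+2w(a(x)),\qquad\operatorname{pr}\big(w(a(x))\big)\le v(x)^p/\tau.\tag{9}$$
Summing (9) along a shortest path yields
$$\operatorname{pr}\Big(\big(|\psi(x)-\psi(y)|-D(x,y)\big)_+\Big)\le D(x,y)/\tau.\tag{10}$$

Consider a function $F:Z\to\mathbb R$ determined by the regular pair. Call it *$\tau$-tame* if $|F(x)-F(y)|\lesssim LD(x,y)$ for all $x,y$ and all regular pairs. Call it *$\tau$-cheap* if, for all $x,y$,
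$$\operatorname{pr}\big(|F(x)-F(y)|\big)\lesssim LD(x,y)/\tau,\qquad\operatorname{pr}\big(\operatorname{osc}_{u_1}F(x)\big)\lesssim Lv(x)^p/\tau.$$

**Lemma 5.** *We can write $\psi=\sum_\tau F_\tau$, where each $F_\tau$ is both $\tau$-tame and $\tau$-cheap.*

*Proof.* For each $\tau$, we first find a $\tau$-cheap function $A_\tau$ such that $\psi-A_\tau$ is $\tau$-tame.

Apply Lemma 1 to $D$. Put $c_k=\psi(z_k)-\psi(z_k')$ and
$$\tilde A=\sum_k\operatorname{sgn}(c_k)(|c_k|-\ell_k)_+\,\chi_k.$$
Up to a constant, $\psi-\tilde A$ is a combination of the $\chi_k$ with coefficients at most $\ell_k$ in absolute value. It is therefore tame by (1). By (10) and (1),
$$\operatorname{pr}\big(|\tilde A(x)-\tilde A(y)|\big)\lesssim LD(x,y)/\tau.\tag{11}$$

A maximum of many quantities of small price can have large price. To control oscillations on balls, we must therefore modify $\tilde A$. For $y\in B_{u_1}(x)$ we have $v(x)\le\frac43v(y)$. Tameness of $\psi-\tilde A$, together with (6) and (9), gives a constant $b_p$ such that
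$$|\tilde A(y)-\tilde A(x)|\le b_pLv(y)^p+2w(a(x)).\tag{12}$$

Let $I_y$ be the closed interval with center $\tilde A(y)$ and radius $b_pLv(y)^p$. Define $A(y)$ as the point of $I_y$ nearest to $(Q^0\tilde A)(y)$. Since $|A-\tilde A|\le b_pLv^p$, the lower bound in (6) shows that $\psi-A$ is tame.

Projection onto $I_y$ is 1-Lipschitz. Hence, for every $y\in B_{u_1}(x)$, inequality (12) gives
$$|A(y)-\tilde A(x)|\le|(Q^0\tilde A)(y)-\tilde A(x)|+\operatorname{dist}(\tilde A(x),I_y)\le q_x,$$
where
$$q_x=\sum_z\bar Q^0(x,z)|\tilde A(z)-\tilde A(x)|+2w(a(x)).$$
By (8), (9) and (11), $\operatorname{pr}(q_x)\lesssim Lv(x)^p/\tau$. Moreover,
$$\operatorname{osc}_{u_1}A(x)\le2q_x,\qquad|A(x)-A(y)|\le q_x+q_y+|\tilde A(x)-\tilde A(y)|\quad\text{for all }x,y.$$
By (6) and (11), $A_\tau=A$ is cheap.

At the top level, $|c_k|\le R^p\le\tau_*\le\ell_k$, so $A_{\tau_*}=0$. Consequently
$$\psi=(\psi-A_1)+\sum_{\tau<\tau_*}(A_\tau-A_{2\tau}).$$
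By (7), the balls of level $\tau$ are contained in those of level $2\tau$, and $A_\tau-A_{2\tau}$ is $\tau$-cheap. It is also $\tau$-tame, because it equals $(\psi-A_{2\tau})-(\psi-A_\tau)$.

The remaining term $\psi-A_1$ is 1-tame. It is therefore 1-cheap, by (6) and the price bound for constants. We include it in $F_1$ and set $F_{\tau_*}=0$. ∎

### A.4 The slices of one level

**Lemma 6.** *For each $\tau$, there is a family $G_\tau$ of $n^{O(1)}$ slices, depending only on $d,p,V,\tau$, with $d_{G_\tau}^p\lesssim L^{2p+1}d^p$ and the following property. If $F$ is $\tau$-tame and $\tau$-cheap, there is a quantity $q$ with $\operatorname{pr}(q)\lesssim L^2$ such that, for all $\nu$,*
$$\langle F,\nu-\mu\rangle\le C_pL\,\mathrm{SW}_{G_\tau}^p(\mu,\nu)+q.$$

*Proof.* With the functions of Lemma 1 for $D$, set $h_k=\ell_kQ^1\chi_k$. Let $G_\tau$ be the union of the families $G_{h_k}$ of Lemma 4, taken with $u=u_2$.

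*Lipschitz bound.* For $y\in B_{u_2}(x)$,
$$|h_k(y)-\ell_k\chi_k(x)|\le E_k(x):=\ell_k\sum_z\bar Q^1(x,z)|\chi_k(z)-\chi_k(x)|.$$
By (1) and (8), $\sum_kE_k(x)\lesssim Lv(x)^p$. Using (1) and (6) again, we obtain for all $x,y$
$$\sum_k\operatorname{osc}_{u_2}h_k(x)\lesssim Lv(x)^p,\qquad\sum_k|h_k(x)-h_k(y)|\lesssim L(d(x,y)+v(x))^p.\tag{13}$$
Now sum (5) over $k$, using $v(y)\le v(x)+d(x,y)$:
$$d_{G_\tau}(x,y)^p\lesssim L(d(x,y)+v(x))^p\min\Big(1,\frac{4L^2d(x,y)}{v(x)}\Big)^p\lesssim L^{2p+1}d(x,y)^p.$$

*Detection of $F$.* Put $o=\operatorname{osc}_{u_1}F$ and $\bar F=F+o$. Then $o(x)\lesssim Lv(x)^p$ and $\operatorname{pr}(o(x))\lesssim Lv(x)^p/\tau$. Whenever $Q^1(y,z)>0$, we have $|F(y)-F(z)|\le o(z)$. Therefore
$$F\le Q^1\bar F\le F+2Q^1o.\tag{14}$$
By (1),
$$Q^1\bar F=\mathrm{const}+\sum_k\alpha_kh_k,\qquad\alpha_k=\big(\bar F(z_k)-\bar F(z_k')\big)/\ell_k.$$
Tameness, cheapness and (6) give both $|\alpha_k|\lesssim L$ and $\operatorname{pr}(|\alpha_k|)\lesssim L/\tau$.

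Integrate the first inequality in (14) against $\nu$ and the second against $\mu$, and then apply (4). This yields
$$\langle F,\nu-\mu\rangle\le C_pL\,\mathrm{SW}_{G_\tau}^p(\mu,\nu)+q,\qquad q=\sum_k|\alpha_k|\int\operatorname{osc}_{u_2}h_k\,d\mu+2\int Q^1o\,d\mu.$$
Note that $Q^1(x,z)>0$ implies $v(z)\le2v(x)$. Together with (13) and $v^p\le\tau V$, this gives
$$\operatorname{pr}(q)\lesssim\frac{L^2}\tau\int v^p\,d\mu\le L^2\int V\,d\mu=2L^2.\qquad∎$$

### A.5 Balancing the prices: proof of Proposition 1

Let $G_V$ be the union of the families $G_\tau$. Then $d_{G_V}^p\lesssim L^{2p+2}d^p$. Lemmas 5 and 6 give a number $\beta=C_pL^3\ge1$ and a vector $M_V\ge0$ such that, for every regular pair and every $\nu$,
$$\langle\psi,\nu-\mu\rangle\le C_pL\,\mathrm{SW}_{G_V}^p(\mu,\nu)+\langle M_V,w\rangle,\qquad\langle M_V,V\rangle\le\beta.\tag{15}$$
Neither $G_V$ nor $M_V$ depends on $\nu$ or on the pair.

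Let $T=\lceil nL\rceil$ and $U_1\equiv1$. For $t=1,\dots,T$, define pointwise
$$V_t=1+\frac{U_t}{\int U_t\,d\mu},\qquad M_t=M_{V_t},\qquad U_{t+1}=U_t(1+M_t/\beta).$$
The bound $\langle M_t,V_t\rangle\le\beta$ implies both $M_t\le\beta$ and $\langle M_t,U_t\rangle\le\frac\beta n\sum_xU_t(x)$. Since $1+s\ge2^s$ on $[0,1]$, every $x$ satisfies
$$2^{\sum_tM_t(x)/\beta}\le U_{T+1}(x)\le n(1+1/n)^T\le e^{2T/n}.$$
Hence $\frac1T\sum_tM_t(x)\le3\beta/n$.

Let $G'$ be the union of the families $G_{V_t}$, each with weight $1/T$. Averaging (15) gives
$$\langle\psi,\nu-\mu\rangle-3\beta\int w\,d\mu\le C_pL\,\mathrm{SW}_{G'}^p(\mu,\nu).$$
Lemma 2 with $K=3\beta$ now yields
$$W_p^p(\mu,\nu)\lesssim L^{3p-2}\,\mathrm{SW}_{G'}^p(\mu,\nu)+L^{3p}.$$
Dividing the weights of $G'$ by $C_pL^{2p+2}$ produces a feasible family $G$ with $W_p\lesssim L^5\mathrm{SW}_G+L^3$. For $n\ge n_0(p)$, the additive term, including its constant, is at most $n=R/n^3$. ∎

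### A.6 Removing the additive error

**Proposition 2.** *For every pseudometric $d$ on $Z$, there is a feasible family $G$ of at most $C_pn^{O(1)}$ slices such that $W_p(\mu,\nu)\lesssim L^5\mathrm{SW}_G(\mu,\nu)$ for all $\nu$.*

*Proof.* *Slices for small masses.* Let $\rho\le d^p$ be the shortest-path pseudometric with edge lengths $d(x,y)^p$. Apply Lemma 1 to $\rho$, after identifying points at distance zero. Let $H$ consist of the slices $\mathbf 1_{S_k}$ with weights $\lambda_k\ell_k$. By (1) and the duality for $W_1$,
$$d_H^p\lesssim Ld^p,\qquad\mathrm{SW}_H^p(\mu,\nu)=\sum_k\lambda_k\ell_k|\nu(S_k)-\mu(S_k)|\ge\|\nu-\mu\|_\rho.\tag{16}$$

*Slices for each scale.* For $r\in\{n^j:j\in\mathbb Z\}$, let $d_r'$ be the shortest-path pseudometric obtained from $d$ by giving length zero to all pairs with $d\le r/n$. Then $d_r'\le d\le d_r'+r$. Put $d_r=\min(d_r',n^3r)$.

Fix $x,y$. We have $d_r(x,y)=0$ when $d(x,y)\le r/n$. At most four scales satisfy $r/n<d(x,y)\le n^3r$, and the smaller scales contribute a geometric series. Thus
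$$\sum_rd_r(x,y)^p\le6\,d(x,y)^p.\tag{17}$$

Call $r$ *active* if some pairwise distance lies in $(r/n,n^3r]$. There are at most $2n^2$ active scales. For each of them, let $G^r$ be the family of Proposition 1 for $d_r$, with $R=n^3r$.

If $r$ is inactive, then $d_r^p\le\rho$. Indeed, when $d_r(x,y)>0$, every path from $x$ to $y$ has a step longer than $r/n$, and hence longer than $n^3r$.

Let $\Gamma_r$ be the $p$-Wasserstein distance between $\mu$ and $\nu$ for $d_r$. We have shown that
$$\Gamma_r\le C_pL^5\mathrm{SW}_{G^r}(\mu,\nu)+r\ \text{ if $r$ is active},\qquad\Gamma_r^p\le\|\nu-\mu\|_\rho\ \text{ otherwise}.\tag{18}$$

*Comparison with $W_p$.* Suppose $W=W_p(\mu,\nu)>0$, and choose $r$ with $nr\le W<n^2r$. Split an optimal coupling for $d_r$ as $\pi'+\pi''$, where $\pi''$ is its restriction to $\{d_r=n^3r\}$. Then
$$\int d^p\,d\pi'\le(\Gamma_r+r)^p,\qquad\pi''(Z\times Z)\le\Big(\frac W{n^3r}\Big)^p\le\frac1n.$$
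The marginals $\mu'',\nu''$ of $\pi''$ satisfy
$$\|\nu''-\mu''\|_\rho\le\|\nu-\mu\|_\rho+(\Gamma_r+r)^p.$$

Transport $\mu''$ to $\nu''$ optimally for $\rho$, along simple shortest paths. Let $\kappa(x)$ be the mass of the paths having $x$ as an interior vertex. Then $\kappa(x)\le1/n$, so $\kappa\le\mu$. The edges of these paths couple $\mu''+\kappa$ with $\nu''+\kappa$, at $d^p$-cost $\|\nu''-\mu''\|_\rho$.

Add $\pi'$ and the diagonal coupling of $\mu-\kappa$. The result couples $2\mu$ with $\mu+\nu$, so
$$2W_p^p(\mu,\nu_{1/2})\le2(\Gamma_r+r)^p+\|\nu-\mu\|_\rho.$$
By (2),
$$\frac W{2p}\le\Gamma_r+r+\|\nu-\mu\|_\rho^{1/p}.$$

Insert (16) and (18). For $n\ge8p$, the terms involving $r$ total at most $2r\le W/(4p)$ and can be absorbed. Finally, take the union of all families $G^r$ and of $H$ with weight $1/L$. By (16) and (17), a constant multiple of this union is feasible, and it has the required property. ∎

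### A.7 Extension to the whole space: proof of Theorem 1

Apply Proposition 2 to $d(i,j)=d(x_i,x_j)$. By feasibility, the resulting family defines a 1-Lipschitz map $G_0$ from the data points into $\ell_p^N$. It has an $O(L)$-Lipschitz extension to $X$ [16]. We include an explicit one.

Let $m(x)=\min_id(x,x_i)$. If $m(x)>0$, take probability weights $\lambda_i(x)\propto d(x,x_i)^{-1-L}$. If $m(x)=0$, put all the weight on an index with $x_i=x$. Define
$$\tilde G(x)=\sum_i\lambda_i(x)G_0(x_i).$$
Each index with $d(x,x_i)>e\,m(x)$ satisfies $\lambda_i(x)d(x,x_i)\le m(x)/n$. Therefore
$$\sum_i\lambda_i(x)d(x,x_i)\le4m(x).\tag{19}$$

Let $t=d(x,y)$. If $t\ge m(x)/(4L)$, then (19) gives
$$\|\tilde G(x)-\tilde G(y)\|_p\le4m(x)+t+4m(y)\lesssim Lt.$$
Otherwise $|\log(\lambda_i(y)/\lambda_i(x))|\le4(1+L)t/m(x)\le2$, so $|\lambda_i(y)-\lambda_i(x)|\lesssim\lambda_i(x)Lt/m(x)$. Let $x_j$ be a data point nearest to $x$. By (19),
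$$\|\tilde G(x)-\tilde G(y)\|_p\le\sum_i|\lambda_i(x)-\lambda_i(y)|\,d(x_i,x_j)\lesssim Lt.$$
Thus $\tilde G$ is $bL$-Lipschitz for some constant $b$.

Let $G=\frac12(\tilde G/(bL),\,m)$, which is a feasible family on $X$. Given $\nu\in\mathcal P_p(X)$, let $\nu'$ be its image under a measurable nearest-data-point map. Since $m$ vanishes on the data,
$$W_p(\nu,\nu')\le\eta:=\|m\|_{L^p(\nu)}=W_p(m\sharp\mu,m\sharp\nu).$$
Proposition 2 and the triangle inequalities give
$$W_p(\mu,\nu)\lesssim\eta+L^5\mathrm{SW}_{\tilde G}(\mu,\nu')\le\eta+L^5\big(\mathrm{SW}_{\tilde G}(\mu,\nu)+bL\eta\big)\lesssim L^6\,\mathrm{SW}_G(\mu,\nu).$$
The upper bound in Theorem 1 follows from feasibility. ∎

### A.8 Proof of Corollary 1

(a) For every $\nu\in\mathcal M$,
$$\frac{W_p(\mu,\hat\nu)}{C_p\log^6n}\le\mathrm{SW}_G(\mu,\hat\nu)\le\mathrm{SW}_G(\mu,\nu)\le W_p(\mu,\nu).$$

(b) The uniform distribution on the coordinate vectors belongs to $\mathbb M_{1/N}$. Its objective value is $\mathrm{SW}_G^2(\mu,\nu)/N$, which gives the lower bound.

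For any $\sigma\in\mathbb M_{1/N}$, the matrix $\Sigma=\mathbb E_\sigma\theta\theta^\top$ has trace one, and $\operatorname{tr}\Sigma^2=\mathbb E(\theta^\top\theta')^2\le1/N$. Hence $\Sigma=I/N$. If $\pi$ is an optimal coupling of $\mu$ and $\nu$, the objective value of $\sigma$ is therefore at most
$$\frac1N\int\|G(x)-G(y)\|_2^2\,d\pi\le\frac1NW_2^2(\mu,\nu).\qquad∎$$

## B Proofs of the Lower Bounds

Both proofs use the following observation. Let $t_0<\dots<t_j$ be real numbers, and suppose that a probability measure $\alpha$ on $\mathbb R$ has mass at least $1/n$ at each of $t_0,\dots,t_{j-1}$. Moving mass $1/n$ from each of these points to the next gives
$$W_p^p\Big(\alpha,\ \alpha+\frac{\delta_{t_j}-\delta_{t_0}}n\Big)\le\frac1n\sum_{i=1}^j|t_i-t_{i-1}|^p.\tag{20}$$
The same holds for a decreasing sequence.

### B.1 Proof of Theorem 2

Take a 3-regular expander on $k$ vertices, with edge set $E$ and graph distance $d_E$ [14]. Its average distance is $\gtrsim\log k$. Edge expansion, applied to level sets, gives
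$$\operatorname*{avg}_{i,j}|f_i-f_j|\lesssim\operatorname*{avg}_{ij\in E}|f_i-f_j|\qquad\text{for all }f\in\mathbb R^k.\tag{21}$$

Let $m=\lceil k^{1/(p-1)}\rceil$. The data are the distinct points $(m-t)e_i+te_j\in\mathbb Z^k$, for $ij\in E$ and $t=0,\dots,m$. Their number $n$ satisfies $\log n\lesssim\log k$. They form a subdivision of the expander in which neighbors are at Euclidean distance $\sqrt2$. Let $\Delta$ be the graph distance of this subdivision.

We claim that $\Delta(x,y)\le2\|x-y\|^p$. If $x\ne y$ lie on the same edge or on adjacent edges, then $\Delta(x,y)\le\sqrt2\|x-y\|$ and $\|x-y\|\ge1$. Otherwise they have disjoint coordinate supports. Then $\|x-y\|\ge m$, while $\Delta(x,y)\le km\le m^p$. This proves the claim.

Put $y_i=me_i$ and $\nu_{ij}=\mu+(\delta_{y_j}-\delta_{y_i})/n$. The claim gives
$$W_p^p(\mu,\nu_{ij})\ge\tfrac12\|\nu_{ij}-\mu\|_\Delta=\frac{m\,d_E(i,j)}{2n},\qquad\text{so}\qquad\operatorname*{avg}_{i,j}W_p^p(\mu,\nu_{ij})\gtrsim\frac{m\log k}n.$$

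For a slice $g$, sort its distinct values on the data. Let $\tilde g(x)$ be the sum of the $p$-th powers of the consecutive gaps below $g(x)$. Then $|\tilde g(x)-\tilde g(y)|\le|g(x)-g(y)|^p$, and (20) gives
$$n\,W_p^p(g\sharp\mu,g\sharp\nu_{ij})\le|\tilde g(y_i)-\tilde g(y_j)|.$$
If $ij\in E$, feasibility along the $m$ steps of this edge gives $\sum_{g\in G}|\tilde g(y_i)-\tilde g(y_j)|\le2^{p/2}m$. Applying (21) to each $\tilde g$, we obtain
$$\operatorname*{avg}_{i,j}\mathrm{SW}_G^p(\mu,\nu_{ij})\lesssim\frac mn.$$
Comparing the two averages produces the required pair $i\ne j$. ∎

### B.2 Proof of Theorem 3

Let $\ell=\lceil n^{1/p}\rceil$ and $m=n+\ell\le2n$. Let $y_i$, $i\in\mathbb Z/m\mathbb Z$, be the vertices of a regular $m$-gon with unit sides. Define
$$\mu_s=\frac1n\sum_{i=0}^{n-1}\delta_{y_{s+i}},\qquad\nu_s=\frac1n\sum_{i=1}^{n}\delta_{y_{s+i}}.$$
Call the path $y_s,\dots,y_{s+n}$ the *chain*, and the remaining $\ell$ sides the *hole*.

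For $0\le i,j\le n$, the chord formula gives $\|y_{s+i}-y_{s+j}\|\ge\frac2\pi\min(|i-j|,\ell)$. Since $\ell^p\ge n$, it follows that $\|y_{s+i}-y_{s+j}\|^p\ge(2/\pi)^p|i-j|$. Every coupling of $\mu_s$ and $\nu_s$ increases the index by one on average. Hence
$$W_p(\mu_s,\nu_s)\ge2/\pi.\tag{22}$$

(a) Fix a slice $g$, and let $J_s$ be the interval between $g(y_s)$ and $g(y_{s+n})$. Consider real numbers $t$ that are not values of $g$ on the polygon. For $t\in J_s$, let $\gamma_s(t)$ be the length of the gap containing $t$ among the values of $g$ on the chain. By (20),
$$n\,W_p^p(g\sharp\mu_s,g\sharp\nu_s)\le\int_{J_s}\gamma_s(t)^{p-1}\,dt.\tag{23}$$

For a side $e$, let $|e|$ be the absolute increment of $g$ along it. Let $E_t$ be the set of sides whose endpoint values lie on opposite sides of $t$. If $t\in J_s$, both the chain and the hole contain a side of $E_t$. Moreover, $\gamma_s(t)\le|e|$ for every $e\in E_t$ in the chain.

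Choose $s$ uniformly, so that each side lies in the hole with probability $\ell/m$. Suppose $E_t\ne\emptyset$, and let $e_0\in E_t$ have the smallest increment. Distinguishing whether $e_0$ lies in the chain or in the hole gives
$$\mathbb E_s\big[\mathbf 1_{\{t\in J_s\}}\gamma_s(t)^{p-1}\big]\le\frac\ell m\,\#E_t\,|e_0|^{p-1}+\frac\ell m\max_{e\in E_t}|e|^{p-1}\le\frac{2\ell}m\sum_{e\in E_t}|e|^{p-1}.$$
The integral of the last sum over $t$ is $\sum_e|e|^p$. Summing over the slices and using feasibility on each of the $m$ sides gives
$$\mathbb E_s\,\mathrm{SW}_G^p(\mu_s,\nu_s)\le\frac{2\ell}n\le4n^{1/p-1}.$$
Together with (22), this proves (a).

(b) For a projection onto a unit vector, $\gamma_s\le1$ and $J_s$ has length at most $\ell$. By (23), its transport cost is at most $\ell/n\le2n^{1/p-1}$. Together with (22), this proves (b). ∎
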